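# MINIMAL ELEMENT THEOREMS WITH SET RELATIONS VIA THE HARMONIC SERIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one short proof of the two minimal element theorems of Hamel and Löhne. They concern subsets of $X\times 2^Y$, with $X$ a separated uniform space and $Y$ a topological vector space, and they assume order boundedness of the set components and a lower bound for each decreasing sequence. The variants for weak lower bounds and for compact sets are included, under the original conditions on the cones. The proof uses neither scalarization nor an ordering principle. It also shows that the lower bounds for the set components need not be uniform.

*Mathematics Subject Classification.* 58E30, 46N10.

*Key words and phrases.* Minimal elements, set relations, Ekeland's principle, harmonic series.

## 1. Introduction

Ekeland's variational principle [3] asserts that a certain order has minimal elements. Hamel and Löhne [6] extended it to maps whose values are sets, compared as a whole by one of two set relations. Their main results, Theorems 5.1 and 5.2 of [6], provide minimal elements in subsets of $X\times 2^Y$. Each has three parts: a basic statement, a variant with weaker bounds, and a sharper conclusion for compact sets.

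The proof in [6] constructs four scalarization functionals on $2^Y$. It establishes their boundedness, translation and monotonicity properties, and then applies the Brézis–Browder principle [1]. Related results of Qiu [8] and Turinici [10] also rest on a monotone scalar function, which is nearly minimized at each step of an induction.

The closest earlier argument without scalarization that we know is the second proof of Theorem 3.7 in Hamel and Zălinescu [7], which continues the approach of [2] and [5]. It takes a nearly longest step in a metric space at each stage. To apply that theorem, one first has to show that decreasing sequences are Cauchy in $X$. As stated, it covers neither non-metrizable $X$ nor the sharper conclusion for compact sets.

We prescribe the size of the steps in advance:

> At stage $n$, go down by at least $1/n$ in the given direction if this is possible. Otherwise stay.

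Consider a lower bound of the resulting sequence. If one could go down from it by some $\varepsilon>0$, then a step was possible at every stage $n>1/\varepsilon$. All those steps were therefore taken. Their sum is infinite, which boundedness forbids.

This argument proves all three parts of both theorems at once. It needs no auxiliary functional, no infimum or supremum, and no Cauchy sequence. The plan of building a decreasing sequence and passing to a lower bound is classical [1], [3]. Steps that tend to zero and have divergent sum are familiar from stochastic approximation [9] and subgradient methods. Our contribution is to use them here in place of both the scalarization and the ordering principle.

Section 2 recalls the set relations and proves two elementary facts about them. Section 3 contains the descent argument. The minimal element theorems follow in Section 4, and two consequences in Section 5. No result of the cited papers is used in the proofs.

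## 2. Set Relations and Order Bounds in $2^Y$

Let $Y$ be a real topological vector space. The power set $2^Y$ includes $\emptyset$, and convex cones are assumed to contain $0$.

**Definition 2.1.** For a convex cone $D\subseteq Y$ and $V,W\in 2^Y$, put
$$V\le_D^l W \iff W\subseteq V+D,\qquad\qquad V\le_D^u W\iff V\subseteq W-D.$$

These are the relations $\preccurlyeq_D$ and $\curlyeqprec_D$ of [6]. From now on **one of the two types, $l$ or $u$, is fixed**, and we write $\le_D$.

The relation $\le_D$ is reflexive and transitive. An inequality $V\le_D W$ is preserved if $D$ is enlarged or if both sides are translated by the same vector. Moreover, $V+sk\le_D V+tk$ whenever $k\in D$ and $s\le t$. We use these rules without comment.

The following notions are those of [6, Definitions 2.2–2.5].

**Definition 2.2.** A family $\mathcal V\subseteq 2^Y$ is

- *$D$-bounded above* if there is a set $U$ with $V\le_D U$ for all $V\in\mathcal V$;
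- *$D$-bounded below* if there is a set $L$ with $L\le_D V$ for all $V\in\mathcal V$;
- *weakly $D$-bounded below* if there is a set $L$ with $V\not\le_D L$ for all $V\in\mathcal V$.

For type $l$, we require $U$ to be nonempty and $L$ to be topologically bounded. For type $u$, we require $L$ to be nonempty and $U$ to be topologically bounded. A single set $V$ has one of these properties if the family $\{V\}$ has it.

The next two lemmas contain all that is needed about the topology of $Y$. Their ideas come from the estimates for functionals in [6, Section 3]. The first says that a set with a lower bound cannot lie infinitely far below a set with an upper bound.

**Lemma 2.3.** *Let $D\subseteq Y$ be a convex cone, $k\in D$, and $V,W\in 2^Y$ with $W$ $D$-bounded above. Assume one of the following:*

(a) *$k\notin-\operatorname{cl}D$ and $V$ is $D$-bounded below;*

(b) *$k\in\operatorname{int}D$ and $V$ is weakly $D$-bounded below.*

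*Then $V+nk\not\le_D W$ for some integer $n\ge1$.*

*Proof.* Let $U$ be the bound for $W$ and $L$ the bound for $V$. The one that is required to be nonempty remains a bound when it is reduced to one of its points. We make this reduction, so that $L-U$ is topologically bounded.

Put $N=Y\setminus(-D)$ in case (a) and $N=D$ in case (b). Then $N$ is a neighborhood of $k$, so $k+\frac1n(L-U)\subseteq N$ for some $n\ge1$. Since $nN=N$,
$$y+nk-z\in N\qquad\text{for all } y\in L,\ z\in U. \tag{1}$$
Suppose that $V+nk\le_D W$. Then $V+nk\le_D U$.

In case (a), we get $L+nk\le_D U$. Applied to the point of the singleton, this inclusion gives $y\in L$ and $z\in U$ with $y+nk-z\in-D$, contrary to (1).

In case (b), (1) gives $U\le_D L+nk$, because $U\neq\emptyset$ for type $l$ and $L\ne\emptyset$ for type $u$. Hence $V+nk\le_D L+nk$. Thus $V\le_D L$, contrary to the choice of $L$. $\square$

The second lemma is needed only for the conclusion about compact sets.

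**Lemma 2.4.** *Let $K,C\subseteq Y$ be convex cones with $K\setminus\{0\}\subseteq\operatorname{int}C$, and let $k\in Y$. If $V,W$ are disjoint compact sets with $V\le_K W$, then $V+\varepsilon k\le_C W$ for some $\varepsilon>0$.*

*Proof.* By disjointness, $W\subseteq V+\operatorname{int}C$ for type $l$, and $V\subseteq W-\operatorname{int}C$ for type $u$. A compact subset of an open set stays inside it under all sufficiently small translations. For small $\varepsilon>0$ we therefore have $W-\varepsilon k\subseteq V+C$ or $V+\varepsilon k\subseteq W-C$, respectively. $\square$

## 3. The Basic Tool

### 3.1. The Order on $X\times 2^Y$

As in [4] and [6], the separated uniform space $X$ is given with a nonempty generating family of quasi-metrics $q_\lambda:X\times X\to[0,\infty)$, $\lambda\in\Lambda$. We use only these three of their defining properties:

- $q_\lambda(x,x)=0$ for all $\lambda$ and $x$;
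- for each $\lambda$ there is $\mu$ such that $q_\lambda(x,x'')\le q_\mu(x,x')+q_\mu(x',x'')$ for all $x,x',x''$;
- if $x\ne x'$, then $q_\lambda(x,x')>0$ for some $\lambda$.

Given a convex cone $K\subseteq Y$ and $k\in K$, define
$$(x,V)\preceq(x',V')\iff V+q_\lambda(x,x')k\le_K V'\quad\text{for all }\lambda\in\Lambda .$$
This relation is reflexive, and it implies $V\le_K V'$. It is also transitive. Indeed, if $(x,V)\preceq(x',V')\preceq(x'',V'')$ and $\mu$ is chosen for $\lambda$ as above, then
$$V+q_\lambda(x,x'')k\ \le_K\ V+q_\mu(x,x')k+q_\mu(x',x'')k\ \le_K\ V'+q_\mu(x',x'')k\ \le_K\ V''.$$

For $\mathcal A\subseteq X\times2^Y$ and $a_0=(x_0,V_0)\in\mathcal A$, we write
$$\mathcal A_0=\{a\in\mathcal A: a\preceq a_0\},\qquad \mathcal V_0=\{V:(x,V)\in\mathcal A_0\text{ for some }x\}.$$

### 3.2. Descent with Harmonic Steps

**Lemma 3.1.** *Let $D\supseteq K$ be a convex cone, and suppose that every $\preceq$-decreasing sequence in $\mathcal A_0$ has a lower bound in $\mathcal A_0$. Then there is $\bar a=(\bar x,\bar V)\in\mathcal A_0$ with the following property. If*
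$$\hat a=(\hat x,\hat V)\in\mathcal A,\qquad \hat a\preceq\bar a,\qquad \hat V+\varepsilon k\le_D\bar V \tag{2}$$
*for some $\hat a$ and some $\varepsilon>0$, then $\bar V+tk\le_D V_0$ for all $t\ge0$.*

*Proof.* Define $a_n=(x_n,V_n)$ for $n=1,2,\dots$ as follows. If there is $a=(x,V)\in\mathcal A$ with
$$a\preceq a_{n-1}\qquad\text{and}\qquad V+\tfrac1n k\le_D V_{n-1}, \tag{3}$$
let $a_n$ be any such element. Otherwise let $a_n=a_{n-1}$. This is a decreasing sequence in $\mathcal A_0$. Let $\bar a=(\bar x,\bar V)\in\mathcal A_0$ be a lower bound of it.

Assume (2), and fix an integer $m\ge1/\varepsilon$. For every $n>m$ we have $\hat a\preceq\bar a\preceq a_{n-1}$ and
$$\hat V+\tfrac1nk\ \le_D\ \hat V+\varepsilon k\ \le_D\ \bar V\ \le_D\ V_{n-1}.$$
So (3) has a solution, namely $\hat a$. By construction, $V_n+\frac1nk\le_D V_{n-1}$ for every $n>m$. Chaining these inequalities and using $\bar V\le_D V_n$, we obtain
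$$\bar V+\Big(\frac1{m+1}+\dots+\frac1n\Big)k\ \le_D\ V_m\ \le_D\ V_0\qquad(n>m).$$
The sum in parentheses eventually exceeds any given $t$. $\square$

## 4. The Minimal Element Theorems

Parts (I)–(III) below are Theorem 5.1 of [6] for type $l$ and Theorem 5.2 of [6] for type $u$. For type $l$, both (M1) and (M1′) just say that $V_0\neq\emptyset$. The last sentence of the theorem is an addition.

**Theorem 4.1.** *Let $X$ be a separated uniform space and $K$ a convex cone in a topological vector space $Y$. Fix $k\in K\setminus(-\operatorname{cl}K)$, a set $\mathcal A\subseteq X\times2^Y$ and $(x_0,V_0)\in\mathcal A$. Consider the conditions*

- (M1) *$\mathcal V_0$ is $K$-bounded above;*
- (M2) *$\mathcal V_0$ is $K$-bounded below;*
- (M3) *every $\preceq$-decreasing sequence in $\mathcal A_0$ has a lower bound in $\mathcal A_0$.*

**(I)** *If (M1)–(M3) hold, there is $(\bar x,\bar V)\in\mathcal A$ such that*

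- (i) *$(\bar x,\bar V)\preceq(x_0,V_0)$;*
- (ii) *every $(\hat x,\hat V)\in\mathcal A$ with $(\hat x,\hat V)\preceq(\bar x,\bar V)$ satisfies $\hat x=\bar x$.*

**(II)** *Suppose that $C\ne Y$ is a closed convex cone with $K\subseteq C$ and $k\in\operatorname{int}C$. Then either or both of (M1), (M2) may be replaced in (I) by the corresponding condition*

- (M1′) *$V_0$ is $C$-bounded above;*
- (M2′) *$\mathcal V_0$ is weakly $C$-bounded below.*

**(III)** *In the situation of (II), suppose also that $K\setminus\{0\}\subseteq\operatorname{int}C$ and that all members of $\mathcal V_0$ are compact. Then $(\bar x,\bar V)$ can be chosen to satisfy (i) and*

- (ii′) *every $(\hat x,\hat V)\in\mathcal A$ with $(\hat x,\hat V)\preceq(\bar x,\bar V)$ satisfies $\hat x=\bar x$ and $\hat V\cap\bar V\ne\emptyset$.*

*All three parts remain true if the bound in (M2) or (M2′) is allowed to depend on $V\in\mathcal V_0$.*

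*Proof.* Put $D=K$ in (I), and $D=C$ in (II) and (III). In either case $k\notin-\operatorname{cl}D$: for $D=C$, the relation $-k\in C$ would give $0=k+(-k)\in\operatorname{int}C$ and hence $C=Y$.

Take $(\bar x,\bar V)\in\mathcal A_0$ from Lemma 3.1. It satisfies (i). Upper and lower bounds with respect to $K$ are also such bounds with respect to $D$. So Lemma 2.3 applies to $V=\bar V$ and $W=V_0$, through (a) under (M2) and through (b) under (M2′). It gives $\bar V+nk\not\le_D V_0$ for some $n$. By Lemma 3.1, (2) is therefore impossible for every $\varepsilon>0$.

Now let $(\hat x,\hat V)\in\mathcal A$ satisfy $(\hat x,\hat V)\preceq(\bar x,\bar V)$. If $\hat x\ne\bar x$, then (2) holds with $\varepsilon=q_\lambda(\hat x,\bar x)>0$ for a suitable $\lambda$. This proves (ii). In (III), the sets $\hat V$ and $\bar V$ belong to $\mathcal V_0$ and are compact. If they were disjoint, Lemma 2.4 would give (2). This proves (ii′).

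Finally, (M2) or (M2′) was applied only to the single set $\bar V$, which proves the last assertion. $\square$

**Remark 4.2.** The steps in (3) are measured along $k$ in $Y$, whereas those in the second proof of [7, Theorem 3.7] are measured in $X$. This is why one sequence handles an arbitrary family of quasi-metrics. It is also why the same sequence gives (ii′), which concerns elements with equal $X$-components.

**Remark 4.3.** The last assertion of Theorem 4.1 has a scalar precedent. Ursescu and Turinici observed that the Brézis–Browder principle does not need a lower bound for its monotone function; see [7, Theorem 3.3].

## 5. Ekeland's Principle and Minimal Points

Let $X,Y,K,k$ be as in Theorem 4.1.

### 5.1. Set-valued Maps

The following corollary contains Theorems 6.1 and 6.9 of [6].

**Corollary 5.1.** *Let $F:X\to2^Y$ and $x_0\in X$. Suppose that $\mathcal A=\{(x,F(x)):x\in X\}$ and $(x_0,F(x_0))$ satisfy the hypotheses of Theorem 4.1 (I) or (II), where the bound in (M2) or (M2′) may depend on the value $F(x)$. Then there is $\bar x\in X$ such that*

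- (i) *$F(\bar x)+q_\lambda(\bar x,x_0)k\le_K F(x_0)$ for all $\lambda\in\Lambda$;*
- (ii) *for each $x\ne\bar x$ there is $\lambda\in\Lambda$ with $F(x)+q_\lambda(x,\bar x)k\not\le_K F(\bar x)$.*

*In particular, every upper bound of $F(x_0)$ is an upper bound of $F(\bar x)$.*

*Proof.* These are conclusions (i) and (ii) of Theorem 4.1 for this $\mathcal A$. $\square$

### 5.2. Subsets of $X\times Y$

We identify $y\in Y$ with $\{y\}$, so that the two types of relation coincide. The result is Corollary 6.14 of [6] without its boundedness hypothesis.

**Corollary 5.2.** *Let $\mathcal A\subseteq X\times Y$ and $a_0\in\mathcal A$ satisfy (M3). Then there is $\bar a\in\mathcal A_0$ such that every $\hat a\in\mathcal A$ with $\hat a\preceq\bar a$ has the same $X$-component as $\bar a$. If $K\setminus\{0\}\subseteq\operatorname{int}C$ for a closed convex cone $C\ne Y$, then $\bar a$ can be chosen so that every such $\hat a$ equals $\bar a$.*

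*Proof.* A singleton is nonempty, bounded and compact, and it is its own lower bound. Also, $V_0$ is an upper bound of $\mathcal V_0$. Apply Theorem 4.1 (I) and (III), with the lower bound depending on the set. $\square$

**Remark 5.3.** Both corollaries assume (M3), as do their counterparts in [6]. When (M3) is to be deduced from sequential completeness, as in [6, Theorem 6.2], a uniform lower bound is still used for that deduction.

## References

[1] Brézis, H., Browder, F. E., *A General Principle on Ordered Sets in Nonlinear Functional Analysis*, Advances in Mathematics 21, 355–364, (1976)

[2] Dancs, S., Hegedüs, M., Medvegyev, P., *A General Ordering and Fixed-Point Principle in Complete Metric Space*, Acta Sci. Math. (Szeged) 46, 381–388, (1983)

[3] Ekeland, I., *Nonconvex Minimization Problems*, Bull. Amer. Math. Soc. 1 (3), 443–474, (1979)

[4] Fang, J.-X., *The Variational Principle and Fixed Point Theorems in Certain Topological Spaces*, J. Math. Anal. Appl. 202, 398–412, (1996)

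[5] Hamel, A. H., *Variational Principles on Metric and Uniform Spaces*, Habilitation Thesis, Martin-Luther-Universität Halle-Wittenberg, (2005)

[6] Hamel, A., Löhne, A., *Minimal Element Theorems and Ekeland's Principle with Set Relations*, J. Nonlinear Convex Anal. 7 (1), 19–37, (2006)

[7] Hamel, A. H., Zălinescu, C., *Minimal Element Theorems Revisited*, J. Math. Anal. Appl. 486 (2), 123935, (2020). Theorem numbers refer to arXiv:1805.12193.

[8] Qiu, J.-H., *A Pre-order Principle and Set-valued Ekeland Variational Principle*, arXiv:1311.4951, (2013)

[9] Robbins, H., Monro, S., *A Stochastic Approximation Method*, Ann. Math. Statist. 22, 400–407, (1951)

[10] Turinici, M., *Variational Principles in Fang Uniform Spaces*, arXiv:1006.3703, (2010)
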